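# CONVEX KERNELS AND THE CLASSIFICATION OF GENERALIZED JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all local rules that assign nonempty compact convex sets of matrices to Lipschitz mappings between Euclidean spaces of all dimensions, differentiate affine mappings correctly, and satisfy the sum and chain rules. Each is Clarke's Jacobian computed modulo an ideal of remainders. Consequently Clarke's Jacobian is the only upper semicontinuous rule of this kind. At a point of directional differentiability, every such rule contains a matrix form of the convex kernel of the contingent cone, and this bound is attained. Under a compatibility condition on components, we also find the least upper semicontinuous rule with nonconvex values.

**Keywords.** Chain rule; Contingent cone; Convex kernel; Generalized Jacobian; Point derivation.

**2020 Mathematics Subject Classification.** 49J52, 49J53, 26B05.

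## 1. INTRODUCTION

Throughout, a *mapping* is a Lipschitz mapping $f:\mathbb R^n\to\mathbb R^m$, where $n,m\ge1$ are arbitrary. Clarke's Jacobian $\partial f(x)$ is the convex hull of all limits of derivatives $\nabla f(x^j)$ with $x^j\to x$. It is the standard example of the following notion (see [3], and [7] for the chain rule in matrix form).

**Definition 1.1.** A *generalized Jacobian* $J$ assigns to every mapping $f:\mathbb R^n\to\mathbb R^m$ and every $x\in\mathbb R^n$ a nonempty compact convex set $Jf(x)$ of $m\times n$ matrices, in such a way that

- (J1) $Jf(x)=Jg(x)$ if $f=g$ near $x$;
- (J2) $Jf(x)=\{B\}$ if $f(z)=Bz+b$;
- (J3) $J(f+g)(x)\subset Jf(x)+Jg(x)$;
- (J4) $J(g\circ f)(x)\subset\operatorname{co}\{B'B \mid B'\in Jg(f(x)),\ B\in Jf(x)\}$.

Clarke's construction can be coarse, and sharper convex approximations that keep a calculus have long been sought [5, 10, 17]. One of them is the convex kernel of the contingent cone $T(S,x)$,
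$$T^\infty(S,x):=\{v \mid v+T(S,x)\subset T(S,x)\},$$
which underlies the calculus of Neuhaus and Ward [11] and the chain rules of Ward [18].

The kernel has a matrix form. If $f$ has a directional derivative $h=f'(x;\cdot)$, define its *kernel Jacobian* by $\partial^Kf(x):=\partial h(0)$. Since $h$ is positively homogeneous, this is the smallest closed convex set containing $\nabla h$ almost everywhere. The contingent cone to $\operatorname{gph}f$ at $(x,f(x))$ is $\operatorname{gph}h$, so
$$T^\infty(\operatorname{gph}f,(x,f(x)))=\{(v,w)\mid Bv=w\ \ \forall B\in\partial^Kf(x)\}.$$
For $m=1$ the same formula holds for $\operatorname{epi}f$, with $Bv\le w$.

This line of work raises two questions. How sharp can a convex approximation with a calculus be, and what are all the possibilities? We answer both for Lipschitz mappings in finite dimensions.

**Definition 1.2.** A *gauge* is a nondecreasing function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(r)\le Cr$ for some $C$. Write $\tau\preceq\sigma$ if $\tau(r)\le C\sigma(Cr)$ for some $C>0$ and all small $r$. An *ideal* is a nonempty set $\mathcal I$ of gauges that is closed under addition, is downward closed for $\preceq$, and does not contain $r\mapsto r$.

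Write $g\equiv f$ at $x$ if $|g(z)-f(z)|\le\sigma(|z-x|)$ near $x$ for some $\sigma\in\mathcal I$, and set
$$\partial_{\mathcal I}f(x):=\bigcap\{\partial g(x)\mid g\equiv f\text{ at }x\}.$$

The gauges vanishing near $0$ form the smallest ideal, which gives Clarke's Jacobian. Another ideal is $\mathcal O:=\{\sigma\mid\sigma(r)=o(r)\text{ as }r\to0\}$.

**Theorem 1.3.** *The correspondence $\mathcal I\mapsto\partial_{\mathcal I}$ is an inclusion-reversing bijection from the ideals onto the generalized Jacobians.*

**Theorem 1.4.** *Let $J$ be a generalized Jacobian.*

*(a) If $f$ is directionally differentiable at $x$, then $\partial^Kf(x)\subset Jf(x)$. Equality holds for $J=\partial_{\mathcal O}$.*

*(b) If $Jf(\cdot)$ is upper semicontinuous for every $f$, then $J$ is Clarke's Jacobian.*

The closest earlier results are the minimality and uniqueness theorems for subdifferentials of real-valued functions (see [8]), whose axioms include Fermat's rule. Definition 1.1 contains no Fermat rule, mean value property or norm estimate.

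There is also an obstacle specific to vector-valued mappings. Scalar tests see only the numbers $u^\top Bv$, so they determine a set of matrices only up to its plenary hull [7, 16]. For example, let $\mathcal B$ be the set of trace-free $2\times2$ matrices of norm at most $2$. Then $v\in\mathcal Bv$ for every $v$, although $I\notin\mathcal B$. Thus even the inclusion $\nabla f(x)\in Jf(x)$ cannot be read off from scalar information.

The idea of neglecting remainders of order $o(r)$ is present in [6, 10], and Treiman [17] constructed an infinite family of convex tangent cones. Point derivations on Lipschitz functions go back to Sherbert [14]; see [13] for a related description of Clarke's Jacobian. A characterization of the smooth derivative through the chain rule is studied in [2]. The chain rules of [1, 9] are of a different kind, since they hold almost everywhere.

In §2 we represent $J$ by derivations and prove an exact chain rule for the extreme ones. In §3 we show that extreme derivations can be localized once three auxiliary variables are added. Theorem 1.3 is proved in §4 and Theorem 1.4 in §5. Nonconvex values are treated in §6.

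We use the following notation. Norms are Euclidean, $N_\varepsilon(x)$ is an open ball, and $\operatorname{Lip}$ denotes a Lipschitz constant. For $b\ge0$, put $[a]_b:=\max\{-b,\min\{a,b\}\}$. Let $\mathcal L_n$ be the space of Lipschitz functions $u:\mathbb R^n\to\mathbb R$ with $u(0)=0$.

Fix a smooth $\varphi\ge0$ with integral $1$ that is positive exactly on $N_1(0)$, and put
$$f_\lambda(x):=\int f(x-\lambda z)\varphi(z)\,dz\qquad(\lambda\ge0).$$
If $\operatorname{Lip}f\le L$, then $|f_\lambda-f|\le L\lambda$. For $\lambda>0$, the first and second derivatives of $(x,\lambda)\mapsto f_\lambda(x)$ are bounded by $CL$ and $CL/\lambda$, respectively.

Finally, we recall that deleting a null set does not change $\partial f(x)$ [19]. Thus $\partial f(x)$ is the intersection, over $\varepsilon>0$, of the smallest closed convex sets containing $\nabla f$ almost everywhere on $N_\varepsilon(x)$.

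## 2. DERIVATIONS AND AN EXACT CHAIN RULE

Fix a generalized Jacobian $J$. Applying (J2) and (J4) to translations, dilations and their inverses gives
$$Jf(x)=J\big(f(x+\cdot)-f(x)\big)(0),\qquad J(tf)(x)=tJf(x).$$
We may therefore work at the origin, with mappings that vanish there. We write $Jf$ for $Jf(0)$.

**Lemma 2.1.**
*(a) $J(f,h)\subset Jf\times Jh$, and the projection of $J(f,h)$ on the first factor is all of $Jf$.*

*(b) For each $n$ there is $C_n$ such that $|B|\le C_n\operatorname{Lip}u$ for all $u\in\mathcal L_n$ and $B\in Ju$.*

*Proof.* For (a), apply (J2)–(J4) to $(f,h)=(f,0)+(0,h)$ and to $f=\pi\circ(f,h)$, where $\pi$ is the projection.

If (b) fails, there are $u_k\in\mathcal L_n$ with $\operatorname{Lip}u_k\le1$ such that $Ju_k$ has an element of norm at least $k4^k$. On a union of subspaces of $\mathbb R^{2n}$ define
$$U(x,4^{-k}x):=4^{-k}u_k(x).$$
If $p=(x,4^{-k}x)$ and $p'=(x',4^{-l}x')$ with $k<l$, then $4^{-k}|x|\le3|p-p'|$ and $4^{-l}|x'|\le4|p-p'|$. Hence $U$ is Lipschitz, and it extends to an element of $\mathcal L_{2n}$. By (J4), each set $4^{-k}Ju_k$ lies in the image of $JU$ under a linear map of norm at most $2$. This contradicts the compactness of $JU$. □

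**Definition 2.2.** A *derivation* on $\mathbb R^n$ is a map $\delta$ from $\mathcal L_n$ to row vectors in $\mathbb R^n$ with the following property: for every $m$ and every $f\in\mathcal L_n^m$, the matrix $\delta f$ with rows $\delta f_i$ belongs to $Jf$. The set of derivations is denoted by $\Delta_n$. If $x$ is a group of variables, $\delta_xf$ is the corresponding block of columns of $\delta f$.

**Lemma 2.3.** *Derivations are linear, $\Delta_n$ is convex and compact in the topology of pointwise convergence, and $Jf=\{\delta f\mid\delta\in\Delta_n\}$.*

*Proof.* If $f$ takes values in a subspace with orthogonal projection $\Pi$, then $Jf\subset\Pi Jf$. So every linear relation among the components of $f$ holds among the rows of each matrix in $Jf$. This gives linearity.

The set $\Delta_n$ is closed and convex in the compact product $\prod_{u\in\mathcal L_n}Ju$. Given $B\in Jf$, consider the closed subsets $\{\delta\mid\delta f=B,\ \delta h\in Jh\}$ of this product, indexed by the finite tuples $h$. They have the finite intersection property by Lemma 2.1(a), so they have a common point. □

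Extreme derivations satisfy the chain rule with no convex hull.

**Proposition 2.4.** *Let $\delta$ be an extreme point of $\Delta_n$, and let $f\in\mathcal L_n^m$ and $g\in\mathcal L_m^l$. Then*
$$\delta(g\circ f)=B\,\delta f\quad\text{for some }B\in Jg.\tag{2.1}$$

*Proof.* Let $h$ be a finite tuple in $\mathcal L_n$. Then $(g\circ f,h)$ is the composition of $(f,h)$ with $(y,w)\mapsto(g(y),w)$. By (J2)–(J4), the generalized Jacobian of the latter mapping consists of matrices $\operatorname{diag}(B,I)$ with $B\in Jg$. So (J4) and Lemma 2.3 give a finitely supported probability measure $\mu$ on $Jg\times\Delta_n$ such that
$$\delta(g\circ f)=\int B\,\gamma f\,d\mu(B,\gamma),\qquad\delta h=\int\gamma h\,d\mu(B,\gamma).$$

By weak\* compactness, one Radon probability measure $\mu$ satisfies these equations for all $h$. Its second marginal has barycenter $\delta$. Since $\delta$ is extreme, this marginal is the point mass at $\delta$ [12, Proposition 1.4]. Thus (2.1) holds with the matrix $\int B\,d\mu\in Jg$. □

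**Corollary 2.5.** *If $\delta$ is extreme and $u,v\in\mathcal L_n$ satisfy $uv=0$, then $\delta u$ and $\delta v$ are linearly dependent.*

*Proof.* If $u,v\ge0$, they are the positive and negative parts of $u-v$. By (2.1), both $\delta u$ and $\delta v$ lie in $\mathbb R\,\delta(u-v)$.

In general, $\delta u_\pm\in\mathbb R\,\delta u$ and $\delta u=\delta u_+-\delta u_-$. If $\delta u\neq0$, one of $\delta u_\pm$ is therefore a nonzero multiple of $\delta u$. The same holds for $v$, so the first case applies. □

## 3. LOCALIZATION OF EXTREME DERIVATIONS

Let $d>3$, and let $y=(y_1,y_2,y_3)$ denote the last three coordinates of $p\in\mathbb R^d$. Put $\rho(p):=|y|$ and $\Omega:=\{\rho>0\}$.

For $p\in\Omega$, let $Q_\kappa(p)$ be the closed ball with center $p$ and radius $\kappa\rho(p)$. The function
$$b_{p,\kappa}(q):=\min\Big\{1,\Big(2-\frac{|q-p|}{\kappa\rho(p)}\Big)_+\Big\}$$
equals $1$ on $Q_\kappa(p)$, vanishes off $Q_{2\kappa}(p)$, and has Lipschitz constant $1/(\kappa\rho(p))$.

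We need a Whitney covering (cf. [15, Chapter VI]). Given $0<\kappa\le1/2$, choose a maximal set $P\subset\Omega$ for which the balls $Q_{\kappa/24}(p)$, $p\in P$, are disjoint. Then the balls $Q_{\kappa/8}(p)$ cover $\Omega$. By comparison of volumes, each $Q_\kappa(p)$ meets a bounded number of the others. So $P$ splits into finitely many sets $P_i$, within each of which the balls $Q_\kappa(p)$ are disjoint. The functions
$$\chi_i:=\sum_{p\in P_i}b_{p,\kappa/8}\Big/\sum_{p\in P}b_{p,\kappa/8}\tag{3.1}$$
form a partition of unity on $\Omega$, with $|\nabla\chi_i|\le C/(\kappa\rho)$. If $w\in\mathcal L_d$ and $|w|\le C\rho$, then $\chi_iw$, extended by zero, belongs to $\mathcal L_d$.

**Proposition 3.1.** *Let $\delta$ be an extreme point of $\Delta_d$, and let $0<\kappa\le1/2$. Every finite partition of $\Omega$ has a nonempty member $S$ such that*
$$|\delta u|\le5C_d\,\sup_{p\in S}\operatorname{Lip}\big(u|_{Q_\kappa(p)}\big)\qquad\forall u\in\mathcal L_d.\tag{3.2}$$

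*Proof.* Subdivide the sets $P_i$ so that each lies in one member of the partition, and define $\chi_i$ by (3.1). Since $\sum_i\delta(\chi_iy_1)=\delta y_1\ne0$, we can fix $i$ with $\delta(\chi_iy_1)\ne0$. Let $S$ be the member containing $P_i$, and put $U_t:=\bigcup_{p\in P_i}Q_t(p)$. All remaining sums in this proof are over $p\in P_i$.

We first show that
$$\delta v=0\quad\text{whenever }v\in\mathcal L_d\text{ vanishes on }U_{\kappa/2}.\tag{3.3}$$
Let $a_j:=y_j\sum b_{p,\kappa/4}$ for $j=1,2,3$. The function $y_j-a_j$ vanishes on $U_{\kappa/4}$, while $\chi_i$ vanishes off that set. By Corollary 2.5, the three vectors $\delta y_j-\delta a_j$ lie on the line $\mathbb R\,\delta(\chi_iy_1)$. The vectors $\delta y_j$ are independent, so at least two of the $\delta a_j$ are independent.

If $v$ vanishes on $U_{\kappa/2}$, then $va_j=0$ for every $j$. So $\delta v$ is a multiple of each of two independent vectors, and (3.3) follows.

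Now let $u\in\mathcal L_d$, and let $\eta>0$ be at least the supremum in (3.2). For $p\in P_i$, choose an integer power $\ell_p$ of $2$ and a number $c_p\in\ell_p\mathbb Z$ with
$$\tfrac12\eta\kappa\rho(p)<\ell_p\le\eta\kappa\rho(p),\qquad|c_p-u(p)|\le\ell_p.$$
Define
$$\ell:=\sum\ell_p\,b_{p,\kappa/2},\qquad c:=u-\sum(u-c_p)\,b_{p,\kappa/2}.$$
These functions belong to $\mathcal L_d$, and on $Q_{\kappa/2}(p)$ they equal $\ell_p$ and $c_p$. Moreover $\operatorname{Lip}(u-c)\le5\eta$. By Lemma 2.1(b), it suffices to prove that $\delta c=0$.

We use two rounding functions. Let $\gamma\in\mathcal L_1$ equal $2^k$ on $[\frac342^k,\frac542^k]$ for every $k\in\mathbb Z$; linear interpolation gives such a function. Let $\Gamma\in\mathcal L_2$ satisfy
$$\Gamma(t,\lambda)=j\lambda\quad\text{if }\lambda=2^k,\ \ j,k\in\mathbb Z,\ \ |t-j\lambda|\le\lambda/4.$$
One may take $\Gamma(t,\lambda)=t-\omega_\lambda(t)$. Here, for $\lambda=2^k$, $\omega_\lambda$ is the $\lambda$-periodic triangular wave with slopes $\pm1$ that equals $t$ on $[-\lambda/4,\lambda/4]$. We interpolate linearly between consecutive powers of $2$, and put $\omega_\lambda=0$ for $\lambda\le0$.

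Set $\beta:=\eta\kappa/16$, so that $|\beta y_j|\le\ell_p/4$ on $Q_{\kappa/2}(p)$. On $U_{\kappa/2}$ we then have
$$\ell=\gamma(\ell+\beta y_j),\qquad c=\Gamma(c+\beta y_j,\ell)\qquad(j=1,2).$$
By (3.3) and (2.1), the first identity gives $\delta\ell\in\mathbb R(\delta\ell+\beta\,\delta y_j)$. If $\delta\ell$ were nonzero, both $\delta y_1$ and $\delta y_2$ would be multiples of it. So $\delta\ell=0$.

The second identity now gives $\delta c\in\mathbb R(\delta c+\beta\,\delta y_j)$ for $j=1,2$. Hence $\delta c=0$ for the same reason. □

As a first application we obtain an upper bound for $J$.

**Theorem 3.2.** *$Jf(x)\subset\partial f(x)$ for every mapping $f$ and every $x$.*

*Proof.* Let $f\in\mathcal L_n^m$, and define $F(x,y):=f_{|y|}(x)$ on $\mathbb R^{n+3}$. Since $F(x,0)=f(x)$, we have $Jf\subset\{\delta_xF\mid\delta\in\Delta_{n+3}\}$. By the Krein–Milman theorem, it is enough to show that $\delta_xF\in\partial f(0)$ when $\delta$ is extreme.

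Fix $\varepsilon>0$. Since $|\nabla^2F|\le C/\rho$ on $\Omega$, we can choose $\kappa$ so that $\nabla F$ oscillates by at most $\varepsilon$ on every $Q_\kappa(p)$. Partition $\Omega$ into finitely many sets on which $\nabla F$ oscillates by at most $\varepsilon$, each lying either inside or outside $N_\varepsilon(0)$. Let $S$ be given by Proposition 3.1.

If $S$ lay outside $N_\varepsilon(0)$, then (3.2) would fail for a function equal to $y_1$ near $0$ and supported in $N_{\varepsilon/2}(0)$. So $S\subset N_\varepsilon(0)$.

Choose $q\in S$ and apply (3.2) to the components of $p\mapsto F(p)-\nabla F(q)p$. This gives $|\delta F-\nabla F(q)|\le C\varepsilon$. The matrix $\nabla_xF(q)$ is an average of $\nabla f$ over a subset of $N_{2\varepsilon}(0)$. Letting $\varepsilon\to0$ completes the proof. □

## 4. THE CLASSIFICATION

We begin with the Jacobians defined by ideals. For a gauge $\sigma$, put $\bar\sigma(r):=\int_1^2\sigma(tr)\,dt$. This is a Lipschitz gauge, and
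$$\sigma(r)\le\bar\sigma(r)\le\sigma(2r),\qquad0\le\bar\sigma'(r)\le2\sigma(2r)/r\quad\text{a.e.}$$
For $f\in\mathcal L_n^m$, put
$$K_\sigma(f):=\overline{\operatorname{co}}\,\{\nabla f_\lambda(z)\mid|z|\le r\text{ and }\sigma(r)<\lambda\le r\text{ for some }r>0\}.$$

**Proposition 4.1.** *Let $\mathcal I$ be an ideal and $f\in\mathcal L_n^m$.*

*(a) $\partial_{\mathcal I}f(0)=\bigcap_{\sigma\in\mathcal I}K_\sigma(f)\ne\emptyset$.*

*(b) For each $\eta>0$ there is $g\equiv f$ at $0$ with $\operatorname{dist}(\nabla g,\partial_{\mathcal I}f(0))\le\eta$ almost everywhere.*

*(c) $\partial_{\mathcal I}$ is a generalized Jacobian.*

*(d) A gauge $\sigma$ belongs to $\mathcal I$ if and only if the function $u_\sigma(a,t):=[a]_{\bar\sigma(|t|)}$ satisfies $\partial_{\mathcal I}u_\sigma(0)=\{0\}$.*

*Proof.* For $\sigma\in\mathcal I$, the compact convex set $K_\sigma(f)$ is nonempty, since $\sigma(r)<r$ for some $r$. Also $K_{\sigma+\tau}(f)\subset K_\sigma(f)\cap K_\tau(f)$. Hence $K:=\bigcap_{\sigma\in\mathcal I}K_\sigma(f)$ is nonempty, and each neighborhood of $K$ contains some $K_\sigma(f)$.

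Suppose $|f(z)-g(z)|\le\sigma(|z|)$ near $0$, with $\sigma\in\mathcal I$. For small $\varepsilon>0$, the gauge
$$\tau(r):=\varepsilon^{-1}\sigma(2r)+r\mathbf 1_{[\varepsilon,\infty)}(r)$$
belongs to $\mathcal I$. If $|z|\le r$ and $\tau(r)<\lambda\le r$, then $r<\varepsilon$ and
$$|\nabla f_\lambda(z)-\nabla g_\lambda(z)|\le C\sigma(2r)/\lambda\le C\varepsilon.$$
Letting $\varepsilon\to0$ gives $K\subset\partial g(0)$. Thus $K\subset\partial_{\mathcal I}f(0)$.

Next fix $0<\eta<1$ and $B\in K$. Choose $\sigma\in\mathcal I$ such that $K_\sigma(f)$ lies within $\eta$ of $K$. Define
$$Z:=\{r>0\mid\sigma(2r)\ge\eta r\},\qquad\zeta(r):=\min\Big\{1,\ \eta\inf_{r'\in Z}|\log(r/r')|\Big\}.$$
Put $g(0):=0$ and
$$g(z):=\zeta(r)f_{\bar\sigma(r)}(z)+(1-\zeta(r))Bz,\qquad r=|z|>0.$$

Where $\zeta>0$ we have $\bar\sigma(r)<\eta r$, $\bar\sigma'\le2\eta$ and $|\zeta'|\le\eta/r$. Therefore, almost everywhere,
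$$\big|\nabla g(z)-\zeta(r)(\nabla f_\lambda)(z)-(1-\zeta(r))B\big|\le C\eta,\qquad\lambda=\bar\sigma(r),$$
with $C$ independent of $\eta$. Also $(\nabla f_\lambda)(z)\in K_\sigma(f)$ for almost every $z$ with $\zeta(r)>0$, as one sees by approaching $\lambda$ from above. So $\nabla g$ lies within $(C+1)\eta$ of $K$ almost everywhere.

Where $\zeta(r)<1$, some $r'\in Z$ differs from $r$ by a factor less than $R:=e^{1/\eta}$, so that $r\le R\eta^{-1}\sigma(2Rr)$. Since
$$|g(z)-f(z)|\le C\sigma(2r)+C(1-\zeta(r))r,$$
it follows that $g\equiv f$. As $\eta$ is arbitrary, (a) and (b) are proved.

For (c), conditions (J1) and (J2) are clear. The relation $\equiv$ is compatible with sums and compositions of Lipschitz mappings. So (J3) and (J4) follow by applying Clarke's rules to the approximations in (b) and letting $\eta\to0$.

For (d), if $\sigma\in\mathcal I$ then $u_\sigma\equiv0$. Conversely, suppose $\partial_{\mathcal I}u_\sigma(0)=\{0\}$. By (b), there are $g$ with $\operatorname{Lip}g\le1/2$ and $\tau\in\mathcal I$ with $|u_\sigma-g|\le\tau(|\cdot|)$ near $0$. For small $r$,
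$$\bar\sigma(r)=u_\sigma(\bar\sigma(r),r)-u_\sigma(0,r)\le\tfrac12\bar\sigma(r)+2\tau(Cr).$$
Hence $\sigma\preceq\tau$. □

We return to an arbitrary generalized Jacobian $J$. Call $u\in\mathcal L_k$ *null* if $Ju=\{0\}$. The null functions in $\mathcal L_k$ form a vector space.

Let $\mathcal I(J)$ be the set of gauges $\sigma$ with the following property: for every $k$ and $C$, each $u\in\mathcal L_k$ with $|u(z)|\le C\sigma(C|z|)$ near $0$ is null.

This set is an ideal. It contains $0$ by (J1), omits $r\mapsto r$ by (J2), and is downward closed. For closure under addition, suppose $|u(z)|\le C(\sigma+\tau)(C|z|)$ with $\sigma,\tau\in\mathcal I(J)$. Then both $u_1(z):=[u(z)]_{C\bar\sigma(C|z|)}$ and $u-u_1$ are null.

**Lemma 4.2.** *Let $0\le v\in\mathcal L_1$ and $u(a,t):=[a]_{v(t)}$. At least one of the following holds:*

*(i) some element of $Ju$ has $a$-component $1$;*

*(ii) for every $k$ and $c>0$, each $w\in\mathcal L_k$ with $|w(z)|\le v(c|z|)$ near $0$ is null.*

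*Proof.* By Theorem 3.2, the $a$-components of elements of $Ju$ lie in $[0,1]$. Let $\beta$ be their maximum. The identity $u(a,t)=u(u(a,t),t)$ and (J4) give $\beta\le\beta^2$. So if (i) fails, then $\beta=0$.

To prove (ii) in that case, we may assume $w\ge0$. Near the origin,
$$W(z,z'):=\min\{w(z),w(z')\}=\min\{u(w(z),c|z'|),\,w(z')\}.$$
By (J4) and Lemma 2.1(a), the $z$-components of every element of $JW$ vanish. By symmetry, so do the $z'$-components. Hence $W$ is null, and so is $w(z)=W(z,z)$. □

*Proof of Theorem 1.3.* The correspondence reverses inclusion by definition. By Proposition 4.1(c) and (d), it takes values in the generalized Jacobians, and $\partial_{\mathcal I}\subset\partial_{\mathcal I'}$ implies $\mathcal I'\subset\mathcal I$. It remains to prove that $J=\partial_{\mathcal I}$ for $\mathcal I:=\mathcal I(J)$.

Let $f\in\mathcal L_n^m$. If $g\equiv f$, the components of $g-f$ are null, so $Jg=Jf$. Theorem 3.2 therefore gives $Jf\subset\partial_{\mathcal I}f(0)$.

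For the opposite inclusion, fix a matrix $M$ with $|M|=1$ and put
$$\alpha:=\max\{\langle M,B\rangle\mid B\in\partial_{\mathcal I}f(0)\}.$$
Let $0<\varepsilon<1$. By separation, it suffices to prove that
$$\max_{B\in Jf}\langle M,B\rangle\ge\alpha-C\varepsilon.\tag{4.1}$$
Here and below, $C$ does not depend on $\varepsilon$.

*Step 1: points where the averages of $\langle M,\nabla f\rangle$ are nearly maximal.* Put $\eta:=\varepsilon^{n+1}$. Replace $f$ by the mapping in Proposition 4.1(b); this changes neither $Jf$ nor $\partial_{\mathcal I}f(0)$. Then $\operatorname{Lip}f\le C$, and
$$D:=\alpha+\eta-\langle M,\nabla f\rangle\ge0\quad\text{a.e.}$$

Let $s(r)$ be the largest $\lambda\in(0,r]$ such that $D_\lambda(z)\le2\eta$ for some $|z|\le r$, and put $s(r)=0$ if there is none. Then $s$ is a gauge, and $\langle M,\cdot\rangle\le\alpha-\eta$ on $K_s(f)$. By Proposition 4.1(a), $s\notin\mathcal I$.

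For $k\ge0$ put $r_k:=4^{-k}$ and $s_k:=s(r_k)$. If $s_k>0$, there is $|z_k|\le r_k$ with $\int_{N_{s_k/2}(z_k)}D\le C\eta s_k^n$. The weak type inequality for the Hardy–Littlewood maximal function [15, Chapter I] then gives $x_k\in N_{s_k/4}(z_k)$ such that
$$\int_{N_r(x_k)}D\le C\eta r^n\qquad\text{for all }0<r\le s_k/4.\tag{4.2}$$
If $s_k=0$, put $x_k=0$. In all cases $|x_k|\le2r_k$.

Fix Lipschitz functions $\psi,\tilde\psi:\mathbb R\to[0,1]$ as follows. The function $\psi$ equals $1$ on $[1,2]$ and vanishes off $[7/8,5/2]$. The function $\tilde\psi$ equals $1$ on $[7/8,5/2]$ and vanishes off $[3/4,3]$. Define
$$v(t):=\frac18\sum_ks_k\psi(t/r_k),\qquad\xi(t):=\sum_kx_k\tilde\psi(t/r_k).$$
In each sum the supports have disjoint interiors. So $v$ and $\xi$ have Lipschitz constants at most $C$, and both vanish at $0$.

For small $r$, one of the numbers $2r,4r$ lies in an interval $[r_k,2r_k]$ with $r_k\ge r$. Hence $s(r)\le8\big(v(2r)+v(4r)\big)$. If alternative (ii) of Lemma 4.2 held for $v$, splitting functions by truncation would give $s\in\mathcal I$. So alternative (i) holds.

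*Step 2: an auxiliary mapping and an extreme derivation.* We work in $\mathbb R^d$, $d=n+5$, with coordinates
$$(x,a,t,y)\in\mathbb R^n\times\mathbb R\times\mathbb R\times\mathbb R^3.$$
Take $P_i$ and $\chi_i$ from (3.1) with $\kappa=1/2$. Writing $x(p)$ for the $x$-coordinate of $p$, define
$$\tau_i:=\sum_{p\in P_i}\big(x-x(p)\big)b_{p,1/4},\qquad\theta_i:=\xi(t)+\tau_i.$$
Then $\operatorname{Lip}\theta_i\le C$ and $|\tau_i|\le\rho$. Moreover $\tau_i-x$ is constant on each $Q_{1/4}(p)$, $p\in P_i$. Put
$$w_i:=f(\theta_i)-f_{\varepsilon\rho}(\theta_i),\qquad G:=\sum_i\chi_iw_i,\qquad H:=[a]_{(v(t)-\rho)_+}.$$
We have $\operatorname{Lip}w_i\le C$ and $|w_i|\le C\varepsilon\rho$. Thus $G$ is Lipschitz and vanishes on $\{y=0\}$.

The restriction of $(G,H)$ to $\{y=0\}$ is $(0,[a]_{v(t)})$. By alternative (i), (J4) and Lemma 2.3, some $\delta\in\Delta_d$ satisfies $\delta_xG=0$ and $\delta_aH=1$.

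By Theorem 3.2, $\delta_aH\le1$ throughout $\Delta_d$. So the equation $\delta_aH=1$ defines a nonempty compact face of $\Delta_d$. Maximizing $\langle M,\delta_xG\rangle$ over this face, we obtain an extreme point $\delta$ of $\Delta_d$ with
$$\delta_aH=1,\qquad\langle M,\delta_xG\rangle\ge0.\tag{4.3}$$

*Step 3: localization.* On $\Omega$, define the bounded matrix functions $V_i:=(\nabla f_{\varepsilon\rho})(\theta_i)$. They satisfy $|\nabla V_i|\le C/(\varepsilon\rho)$. Choose $\kappa\le1/32$ so small that all $\chi_i$ and $V_i$ oscillate by at most $\varepsilon$ on each $Q_\kappa(p)$.

Partition $\Omega$ into finitely many sets on which these functions oscillate by at most $\varepsilon$. Refine the partition according to which of the sets $\{\chi_i>0\}$ and $\{\rho<v(t)\}$ are met by $Q_\kappa(p)$. Let $S$ be given by Proposition 3.1, and put $U:=\bigcup_{p\in S}Q_\kappa(p)$.

Since $\delta H\ne0$, the function $H$ does not vanish identically on $U$. So there is a point $q\in U$ at which $\rho<v(t)$. Set
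$$\lambda_i:=\chi_i(q),\qquad\bar V_i:=V_i(q).$$
Then $\sum_i\lambda_i=1$. On $U$ we have $|\chi_i-\lambda_i|\le3\varepsilon$ and $|V_i-\bar V_i|\le3\varepsilon$.

At the point $q$ we have $\xi(t)=x_k$ and $0<\rho<s_k/8$ for some $k$. Hence $N_{\varepsilon\rho}(\theta_i)\subset N_{2\rho}(x_k)$ there, and (4.2) gives $D_{\varepsilon\rho}(\theta_i)\le C\eta\varepsilon^{-n}=C\varepsilon$. Consequently
$$\langle M,\bar V_i\rangle\ge\alpha-C\varepsilon.\tag{4.4}$$

Suppose $\lambda_i>0$. By the choice of the partition, every ball $Q_\kappa(p)$ with $p\in S$ meets some $Q_{1/8}(p')$ with $p'\in P_i$. Since $\kappa\le1/32$, it lies in $Q_{1/4}(p')$. So $\tau_i-x$ is constant on each of these balls, and (3.2) gives $\delta_x\tau_i=I$. As $\delta_x\xi(t)=0$, we get $\delta_x\theta_i=I$. Proposition 2.4 now yields
$$B_i:=\delta_x(f\circ\theta_i)\in Jf.\tag{4.5}$$

Finally, consider the identity
$$G-\sum_i\lambda_i\big(f(\theta_i)-\bar V_i\theta_i\big)=\sum_i(\chi_i-\lambda_i)w_i-\sum_i\lambda_i\big(f_{\varepsilon\rho}(\theta_i)-\bar V_i\theta_i\big).$$
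The derivative of the right side has norm at most $C\varepsilon$ almost everywhere on $U$. For the first sum, this follows from $|\chi_i-\lambda_i|\le3\varepsilon$ and $|w_i||\nabla\chi_i|\le C\varepsilon$. For the second, it follows from $|V_i-\bar V_i|\le3\varepsilon$ and $|\nabla(\varepsilon\rho)|=\varepsilon$.

By (3.2) and (4.5),
$$\Big|\delta_xG-\sum_{\lambda_i>0}\lambda_i(B_i-\bar V_i)\Big|\le C\varepsilon.$$
Together with (4.3) and (4.4), this gives $\sum_{\lambda_i>0}\lambda_i\langle M,B_i\rangle\ge\alpha-C\varepsilon$. Therefore (4.1) holds. □

## 5. CONVEX KERNELS AND UPPER SEMICONTINUITY

*Proof of Theorem 1.4.* Write $J=\partial_{\mathcal I}$.

For (a), let $f\in\mathcal L_n^m$ have directional derivative $h$ at $0$. Since $f$ is Lipschitz, $f(z)-h(z)=o(|z|)$. Fix $\sigma\in\mathcal I$, $w\in\mathbb R^n$ and $\mu>0$. As $\mathcal I$ omits the identity gauge, there are $r_j\to0^+$ with $\sigma(r_j)/r_j\to0$.

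Put $t_j:=r_j/(|w|+\mu)$. For large $j$ we have $\nabla f_{t_j\mu}(t_jw)\in K_\sigma(f)$, and these matrices converge to $\nabla h_\mu(w)$. By Proposition 4.1(a), $\nabla h_\mu(w)\in Jf$. Letting $\mu\to0$ shows that $\nabla h\in Jf$ almost everywhere, so $\partial h(0)\subset Jf$. If $\mathcal I=\mathcal O$, then $f\equiv h$, which gives the opposite inclusion.

For (b), part (a) shows that $\nabla f(z)\in Jf(z)$ at every point of differentiability. Upper semicontinuity and convexity give $\partial f(x)\subset Jf(x)$, and Theorem 3.2 gives equality. □

For a real-valued Lipschitz function $f$, the epiderivatives associated with $T$ and $T^\infty$ in [18] are
$$f^T(x;v)=\liminf_{t\to0^+}\frac{f(x+tv)-f(x)}t,\qquad f^{T^\infty}(x;v)=\sup_w\big(f^T(x;w+v)-f^T(x;w)\big).$$
They single out one generalized Jacobian.

**Corollary 5.1.** *Exactly one generalized Jacobian $J$, namely $\partial_{\mathcal O}$, has both of the following properties:*

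*(a) $Jf(x)=\{\nabla f(x)\}$ whenever $f$ is differentiable at $x$;*

*(b) $f^{T^\infty}(x;v)\le\max\{Bv\mid B\in Jf(x)\}$ for all real-valued $f$ and all $x,v$.*

*Proof.* The Jacobian $\partial_{\mathcal O}$ satisfies (a) by Theorem 1.4. If $g\equiv f$ modulo $\mathcal O$, then
$$f^{T^\infty}(x;v)=g^{T^\infty}(x;v)\le\max\{Bv\mid B\in\partial g(x)\}.$$
So (b) follows from Proposition 4.1(b).

Conversely, let $\partial_{\mathcal I}$ have both properties. For $\sigma\in\mathcal O$, the function $u_\sigma$ has derivative $0$ at the origin. So $\sigma\in\mathcal I$ by Proposition 4.1(d).

For $\sigma\in\mathcal I$, the function $f(x):=-\bar\sigma(|x|)$ on $\mathbb R$ has $\partial_{\mathcal I}f(0)=\{0\}$. On the other hand, $f^{T^\infty}(0;1)=\limsup_{r\to0}\bar\sigma(r)/r$. So (b) forces $\sigma\in\mathcal O$. □

**Remark 5.2.**
(a) There is no least generalized Jacobian on the class of all Lipschitz mappings. Let $\sigma_1(r)$ be the measure of
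$$[0,r]\cap\bigcup_{j\ge1\text{ odd}}\big[2^{-(j+1)^2},2^{-j^2}\big],$$
and let $\sigma_2(r):=r-\sigma_1(r)$. Since $\liminf_{r\to0}\sigma_i(r)/r=0$, each $\mathcal I_i:=\{\tau\mid\tau\preceq\sigma_i\}$ is an ideal. For $f(x):=\operatorname{sgn}(x)\sigma_1(|x|)$ we get $\partial_{\mathcal I_1}f(0)=\{0\}$ and $\partial_{\mathcal I_2}f(0)=\{1\}$.

(b) The sum rule cannot be dropped from Theorem 1.4(b). Let $\Phi$ be a primitive of the indicator function of a compact nowhere dense subset of $\mathbb R$ with positive measure. Any mapping $g\circ\Phi\circ h$ is locally constant on a dense open set. Put $Jf(x)=\{0\}$ if $f$ has this form near $x$, and $Jf(x)=\partial f(x)$ otherwise. This rule is upper semicontinuous and satisfies (J1), (J2) and (J4), but $J\Phi\ne\partial\Phi$.

## 6. JACOBIANS WITH NONCONVEX VALUES

Let $\partial_ef(x)$ be the set of matrices $B$ such that
$$\{z\in N_\varepsilon(x)\mid|\nabla f(z)-B|<\varepsilon\}\tag{6.1}$$
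has positive measure for every $\varepsilon>0$. This set of essential limits is nonempty and compact, and depends upper semicontinuously on $x$. Its convex hull is $\partial f(x)$.

To show that $\partial_e$ is minimal, we need a vector field whose divergence is positive only on a prescribed set. The proof combines positivity with a weak type estimate, an idea used by De Philippis and Rindler [4].

**Lemma 6.1.** *Let $E$ be a measurable subset of $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ with $0<|E|<1$. There is a Lipschitz $h:\mathbb T^n\to\mathbb R^n$ with $\operatorname{div}h\le-1$ almost everywhere off $E$.*

*Proof.* Suppose there is no such $h$ with $\|\nabla h\|_\infty\le L$. In $L^2(\mathbb T^n\setminus E)$, consider the functions $\operatorname{div}h+u$ with $\|\nabla h\|_\infty\le L$ and $u\ge0$. They form a convex set that omits the constant $-1$. This set is closed, being the sum of a weakly compact set and a closed convex cone.

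Separation gives $\phi\in L^2(\mathbb T^n)$ with $\phi\ge0$, $\phi=0$ on $E$, $\int\phi=1$, and
$$\Big|\int\phi\operatorname{div}h\Big|\le L^{-1}\|\nabla h\|_\infty\quad\text{for all smooth }h.$$
By the Hahn–Banach theorem, $\int\phi\operatorname{div}h=\sum_{i,j}\int\partial_jh_i\,d\mu_{ij}$ for a matrix measure $\mu$ of mass at most $1/L$. Taking $h$ to be a gradient gives
$$\phi-1=\sum_{i,j}R_{ij}\mu_{ij},$$
where $R_{ij}$ has Fourier multiplier $k_ik_j/|k|^2$ for $k\neq0$ and annihilates constants.

The $R_{ij}$ are periodic Calderón–Zygmund operators, so they are of weak type $(1,1)$ (cf. [15, Chapter II]). After mollifying, we obtain $|\{|\phi_\lambda-1|>1/2\}|\le C/L$. Letting $\lambda\to0$ gives $|E|\le C/L$, which is false for large $L$. □

**Theorem 6.2.** *Let $\hat J$ assign a nonempty compact set of matrices $\hat Jf(x)$ to every mapping $f$ and point $x$, upper semicontinuously in $x$. Suppose that $\operatorname{co}\hat J$ satisfies (J1)–(J4) and that*
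$$\hat J(f,h)(x)\subset\hat Jf(x)\times\hat Jh(x)\quad\text{for all }f,h,x.\tag{6.2}$$
*Then $\partial_ef(x)\subset\hat Jf(x)\subset\partial f(x)$. Both $\partial_e$ and $\partial$ satisfy these hypotheses.*

*Proof.* The last assertion follows from the definitions. By Theorem 1.4(b), $\operatorname{co}\hat J=\partial$, which gives the upper bound. It also shows that, for any mapping $F$, each extreme point of $\partial F(z)$ lies in both $\hat JF(z)$ and $\partial_eF(z)$.

Let $B\in\partial_ef(x)$ and $0<\varepsilon<1/4$, and let $E$ be the set (6.1). Take $h$ from Lemma 6.1, regarded as a periodic mapping on $\mathbb R^n$. Since $\operatorname{div}h$ has mean zero, it is positive at some point $z\in E$ where $(f,h)$ is differentiable.

Thus the functional $(B',B'')\mapsto\operatorname{tr}B''$ has a positive maximum on $\partial(f,h)(z)$. Let $(B',B'')$ be an extreme point at which the maximum is attained. It belongs to $\partial_e(f,h)(z)$. Near $z$, up to a null set, $\operatorname{div}h$ is positive only on $E$. Therefore $|B'-B|\le\varepsilon$.

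The point $(B',B'')$ also belongs to $\hat J(f,h)(z)$, so $B'\in\hat Jf(z)$ by (6.2). Letting $\varepsilon\to0$ and using upper semicontinuity, we obtain $B\in\hat Jf(x)$. □

## 7. CONCLUSION

For Lipschitz mappings between Euclidean spaces, conditions (J1)–(J4) leave only one choice in designing a derivative with compact convex values: which remainders to neglect. Upper semicontinuity removes that choice and yields Clarke's Jacobian. On directionally differentiable mappings, the kernel Jacobian is the exact limit of possible sharpening.

The proofs use the calculus rules in all finite dimensions, because auxiliary variables are added. They do not cover a calculus confined to a single dimension, infinite-dimensional spaces, or general set-valued mappings.
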